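# Learning Deep Networks from Hard Interventions on Hidden Units

Claude

*Autonomous unpublished manuscript*

## Abstract

The internal units of a system can sometimes be overwritten even when they cannot be recorded. We consider a feed-forward network of unknown wiring, where a learner may clamp any units to constants but observes only the output. Earlier polynomial-time algorithms in this model cover Boolean wires or bounded fan-in, which leaves out ordinary neural networks. We show that ReLU networks of arbitrary depth and fan-in, with arbitrary skip connections, are PAC learnable under every distribution. The running time is polynomial in the number of units and the bit length, and no general position or margin assumption is needed. We also characterize learnability over finite ordered alphabets. A network of coordinatewise monotone gates is learnable if the level sets of a single gate are PAC learnable from random examples. For gate families with mild closure properties, the converse holds if one-way functions exist. Both algorithms rest on new procedures that locate a hidden value by clamping other units.

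## 1. Introduction

Much of what we know about complex systems comes from perturbing their parts and watching the result. A biologist suppresses genes and records a phenotype. An interpretability researcher overwrites activations and records a prediction [Geiger et al., 2021]. Angluin et al. [2009a] formalized such experiments as *value injection queries*: the learner fixes some wires of an unknown circuit and sees the value of its single output wire.

These queries are powerful when combined with random examples or counterexamples. They suffice to learn circuits of any depth with bounded fan-in or with AND/OR gates [Angluin et al., 2009a]. More generally, they suffice for gates that can themselves be learned from counterexamples [Angluin et al., 2008]. The method is to clamp a wire to its predicted value and check whether the output changes. If it does, the prediction was wrong. On a Boolean wire this reveals the correct value. On the wire of a neuron, it does not even reveal whether the prediction was too large or too small.

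For instance, suppose that a hidden unit $w$ feeds $u_1=\max(0,w)$ and $u_2=\max(0,-w)$, and that the output is $u_1+u_2$. If the output is $1$, no clamp on $w$ tells us whether its value was $1$ or $-1$. However, clamping $u_2$ to $0$ cuts one of the two routes and makes the output monotone in $w$, which resolves the ambiguity. A deep network may have exponentially many routes. The learner does not know them, and a badly chosen clamp can switch all of them off.

This raises the question of whether deep neural networks can be learned in polynomial time from value injection queries and examples. As far as we know, the work above left it open for both real-valued and quantized neurons. We answer it affirmatively, with the following contributions:

- We give two procedures that use only the output to decide on which side of a wrong prediction a hidden value lies. One handles ReLU networks. The other handles all coordinatewise monotone gates over a finite alphabet.
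- We characterize the families of such gates whose networks are PAC learnable. We also show, under a cryptographic assumption, that monotonicity cannot be dropped.
- We give a polynomial-time algorithm that learns every ReLU network exactly from queries and counterexamples, and hence PAC learns it under every distribution.

**Outline of the paper:** Section 2 describes the model and earlier work. Section 3 presents the procedures for locating a hidden value. Section 4 gives the characterization, and Section 5 gives the exact learning algorithm. Section 6 concludes. The proofs, an example and further discussion are in the Appendix.

## 2. Background and Related Works

**Networks:** A network has wires $V=\{1,\dots,n\}$, an output wire $o$, an ordered value set $\Sigma$, and a gate $g_v:\Sigma^n\to\Sigma$ for each wire $v$. A wire $u$ is a *parent* of $v$ if $g_v$ depends on coordinate $u$. The parent relation is acyclic. The *depth* of $v$ is the number of edges on a longest path ending at $v$.

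An *experiment* $e$ is a partial assignment of values to wires. The assigned wires are *clamped* and the others are *free*. In the *run* of $e$, clamped wires take their assigned values and free wires evaluate their gates. We write $C(e)$ for the resulting value of $o$. An ordinary input is an experiment that clamps the parentless wires. We use two elementary properties of hard interventions [Pearl, 2009]:

- *Consistency:* clamping a free wire to the value it already takes does not change the run.
- *Locality:* clamping a wire does not affect the wires before it in a topological order.

Edges into clamped wires may be ignored when choosing this order.

**Gates:** A number has *length* at most $L$ if it is an integer multiple of $2^{-L}$ with absolute value at most $2^L$. In a *ReLU network*, $\Sigma$ is the set of dyadic rationals. Each gate is $\ell_v$ or $\max(0,\ell_v)$, where $\ell_v$ is affine with coefficients of length at most $b$.

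Over $\Sigma=\{0,\dots,s-1\}$, a gate is *monotone* if fixing all inputs but one always leaves a nondecreasing or nonincreasing function. The direction may depend on the fixed values, so every Boolean gate is monotone. So is every *quantized neuron* $\psi(\theta\cdot x)$, where $\theta\in\mathbb R^n$ and $\psi:\mathbb R\to\Sigma$ is nondecreasing.

**Learning:** The learner knows $n$, $o$, and either $b$ or $s$. It knows neither the wiring nor a topological order. A *query* $e$ returns $C(e)$.

A class is *PAC learnable with queries* if the following holds for every target and every distribution $D$ on experiments. Given queries and independent examples $(e,C(e))$ with $e\sim D$, the learner returns, with probability at least $1-\delta$, a hypothesis $H$ with $\Pr_D[H(e)\ne C(e)]\le\varepsilon$. Learning and evaluating $H$ take time polynomial in the size parameters, $1/\varepsilon$ and $1/\delta$. Evaluating $H$ uses no queries.

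**Related works:** The closest work is that of Angluin et al. [2008]. Using queries alone, they learn large-alphabet circuits of bounded fan-in and bounded shortcut width, and they apply this to Lipschitz analog circuits. Their reduction for learning with counterexamples covers Boolean threshold circuits. Over larger alphabets, however, certifying that a prediction is wrong does not supply a label, and Proposition 4.4 shows that this obstacle is real. Angluin et al. [2009b] learn probabilistic Boolean circuits of constant fan-in and logarithmic depth. Interventional algorithms for causal networks, such as that of Bello and Honorio [2018], observe the internal variables.

If only the inputs can be set, ReLU networks of sufficiently large constant depth are cryptographically hard to learn [Chen et al., 2022]. Extraction from input queries has been demonstrated in practice [Carlini et al., 2020]. It has been proved for three layers under general position and further assumptions [Daniely and Granot, 2023].

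**Notations:** The experiment $e[v\gets y]$ clamps $v$ to $y$, overriding any earlier clamp on $v$. An *extension* $e\cup\kappa$ adds an assignment $\kappa$ of free wires. We write $[\cdot]$ for the indicator of a condition.

## 3. Combining Experiments to Locate a Hidden Value

Our learners clamp the parents of a wire and then ask what value its gate produces.

**Definition 3.1.** An experiment $e$ *isolates* $w$ if it leaves $w$ free and clamps all parents of $w$.

An isolated wire takes the same value $z^*$ in every extension that leaves it free. We may therefore alter the rest of the network without disturbing the quantity being measured.

**Proposition 3.2** (Comparison in ReLU networks). *There is a deterministic procedure $\mathrm{Compare}(e,w,z)$ that runs in time $\mathrm{poly}(n,b,L)$, where $L$ bounds the lengths of $z$ and of the clamped values. If $e$ isolates $w$ and $C(e[w\gets z])\ne C(e)$, it correctly reports whether $z^*>z$ or $z^*<z$.*

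The procedure adds clamps while keeping the two outputs different. We show that one or two suitable clamps can always be found until the output is monotone in $w$.

That argument shifts a neuron's input by arbitrary amounts, which is impossible over a finite alphabet. There we prove that the two ends of any bump in the response to $w$ can be told apart.

**Lemma 3.3** (Separation). *Consider a network of monotone gates over $\{0,\dots,s-1\}$. Let $e$ leave $w$ free, let $z_1<z_2<z_3$, and suppose that $C(e[w\gets z_1])\ne C(e[w\gets z_2])$. In polynomial time and $O(n^3s^2)$ queries, one can find an extension $e'$ of $e$ that leaves $w$ free and satisfies*
$$C(e'[w\gets z_1])\ne C(e'[w\gets z_3]).$$

**Proposition 3.4** (Reading an interval). *For networks of monotone gates, there is a deterministic polynomial-time procedure $\mathrm{Read}(e,w)$ that makes $O(n^3s^3)$ queries. If $e$ isolates $w$, it returns an interval $J$ such that $z^*\in J$ and $C(e[w\gets z])=C(e)$ for every $z\in J$.*

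A value that changes the output lies outside $J$. Thus Read also implements Compare for monotone gates. Both procedures meet their time bounds when $w$ is not isolated, although their answers may then be meaningless.

## 4. Characterization of Learnable Gate Families

We now determine which monotone gates give learnable networks. A *gate family* $\mathcal G$ specifies a set of functions $\Sigma^n\to\Sigma$ for each $n$ and $s$.

**Definition 4.1.** A family $\mathcal G$ has *learnable level sets* if, given $t\in\Sigma$, the concepts $x\mapsto[g(x)\ge t]$ with $g\in\mathcal G$ are PAC learnable from random examples alone. This must hold under every distribution and in time $\mathrm{poly}(n,s,1/\varepsilon,1/\delta)$.

The family is *rich* if it is closed under appending irrelevant inputs and contains every $\{0,1\}$-valued monotone gate with at most four parents.

**Theorem 4.2.** *Let $\mathcal G$ be a family of monotone gates.*

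1. *If $\mathcal G$ has learnable level sets, then networks over $\mathcal G$ are PAC learnable with queries.*
2. *Suppose that $\mathcal G$ is rich and that one-way functions secure against polynomial-size circuits exist. If networks over $\mathcal G$ are PAC learnable with queries, then $\mathcal G$ has learnable level sets.*

Part 1 says that depth and unknown wiring cost only a polynomial factor. Even for Boolean gates it weakens the hypothesis of Angluin et al. [2008], since PAC learnability is strictly weaker than learnability from counterexamples if one-way functions exist [Blum, 1994]. Part 2 says that a network can prevent the learner from making useful queries to an individual gate.

Level sets of quantized neurons are halfspaces, and those of max-pooling gates are disjunctions. Both classes are PAC learnable [Blumer et al., 1989]. Their union is learnable by running both learners and validating. This gives the following corollary.

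**Corollary 4.3.** *Networks of quantized neurons and max-pooling gates are PAC learnable with queries in time $\mathrm{poly}(n,s,1/\varepsilon,1/\delta)$. The weights may be arbitrary reals, and each neuron may have its own unknown activation $\psi$.*

Part 1 fails without monotonicity. The assumption on local pseudorandom generators used below is stated in Appendix A.4.

**Proposition 4.4.** *Let $\mathcal F$ consist of the quantized neurons and all $\{0,1\}$-valued gates with at most four parents. Then $\mathcal F$ has learnable level sets. If one-way functions as above and local pseudorandom generators of every polynomial stretch exist, then networks over $\mathcal F$ are not PAC learnable with queries.*

## 5. Learning by Combining Experiments and Counterexamples

Theorem 4.2 is polynomial in the number of activation levels. For ReLU networks we obtain a bound that is polynomial in the number of bits.

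### 5.1 Learning Objective

For a ReLU network, fix a known bound $L$, and call an experiment *admissible* if its clamped values have length at most $L$. Over a finite alphabet, every experiment is admissible. The learner's own queries need not be admissible.

**Definition 5.1** (Exact learning). The learner may make queries and propose hypotheses $H$. Each proposal is answered by an admissible $e$ with $H(e)\ne C(e)$, if one exists. The learner must reach a hypothesis with no such counterexample.

### 5.2 The Learning Algorithm

The outer loop follows Angluin et al. [2009a, 2008]. It blames one wire for each counterexample and moves a wire later in the order when it is blamed too often. The new step is Compare, which turns the blame into a labeled example for a halfspace.

Each wire $v$ has a *rank* $\rho(v)$, initially zero. A free wire of rank $\rho$ predicts a value in a finite grid $\Sigma_\rho$. For quantized neurons, $\Sigma_\rho=\Sigma$. For ReLU networks, $\Sigma_\rho$ consists of the numbers of length at most $L+(\rho+1)b'$, where $b'=b+\lceil\log_2(n+1)\rceil$ and $\rho\ge-1$.

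Each wire also has an online learner for the concept
$$(x,t)\longmapsto[g_v(x)\ge t],\qquad x\in\Sigma_{\rho(v)-1}^n,\quad t\in\Sigma_{\rho(v)}.\tag{1}$$
Appendix A.5 supplies such a learner with a polynomial mistake bound $M$.

The hypothesis $H(e)$ visits the wires in order of rank, and clamped wires keep their values. A free wire $v$ forms a vector $x^v$ containing the values of lower-ranked wires and zeros elsewhere. Binary search then finds a grid point $t$ such that its learner predicts $1$ at $(x^v,t)$ and $0$ at $(x^v,t^+)$, where $t^+$ is the successor of $t$. By convention, the prediction is $1$ at the smallest grid point and $0$ beyond the largest. The wire takes the value $t$, and $H(e)$ is the value of $o$.

> **Algorithm 1: Main Learning Algorithm**
>
> Repeat while $H$ has a counterexample $e$:
>
> **Phase I (blame a wire).** Let $e_i$ extend $e$ by clamping the first $i$ visited wires to their values under $H$. Find $i$ with $C(e_{i-1})\ne C(e_i)$. Let $w$ be the $i$-th wire and $t$ its predicted value.
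>
> **Phase II (obtain a label).** Run $\mathrm{Compare}(e_{i-1},w,t)$. If it reports a larger value, give the learner of $w$ the example $(x^w,t^+)$ with label $1$, provided $t^+$ is in the grid. If it reports a smaller value, give it $(x^w,t)$ with label $0$.
>
> **Phase III (revise the order).** If $w$ has been blamed $M+1$ times at its present rank, increase its rank by one and restart its learner.

**Theorem 5.2.** *Algorithm 1 exactly learns every ReLU network in time $\mathrm{poly}(n,b,L)$, and every network of quantized neurons in time $\mathrm{poly}(n,s)$. Consequently, ReLU networks are PAC learnable with queries, under every distribution on admissible experiments, in time $\mathrm{poly}(n,b,L,1/\varepsilon,\log(1/\delta))$.*

## 6. Conclusion

We studied what can be learned about a network whose hidden units can be set but not seen. Additional clamps allow the output to locate a hidden value (Propositions 3.2 and 3.4). For monotone gates, this reduces learning a network to learning the level sets of one gate, and that condition is also necessary under the hypotheses of Theorem 4.2. For ReLU networks, it gives polynomial-time learning at every depth and fan-in (Theorem 5.2).

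## Appendix A. Proofs

### A.1 Proof for Proposition 3.2

Recall that $b'=b+\lceil\log_2(n+1)\rceil$, and put $B=nb'$. A gate maps inputs of length at most $L$ to a value of length at most $L+b'$. Hence, if all clamps have length at most $L$, all values in the run have length at most $L+B$.

A *ramp* is a function $y\mapsto\min(h^+,\max(h^-,\alpha y+\beta))$ on $\mathbb R$, with levels $-\infty\le h^-\le h^+\le\infty$. Ramps are monotone. Applying an affine map or a ReLU to a ramp gives a ramp.

**Lemma A.1.** *Let $f,f'$ be ramps whose slopes have length at most $B$, and whose intercepts and finite levels have length at most $K$. Then $f$ can be determined from $O(K+B)$ evaluations at points of length $O(K+B)$. If $f\ne f'$, one can compute a point of length at most $K+3B+2$ at which they differ.*

*Proof.* Every breakpoint has absolute value at most $T=2^{K+B+1}$. Evaluate $f$ at $\pm T$ and $\pm(T+1)$. If one tail has nonzero slope, it determines the line, and the other tail determines the remaining level, if any. If both tails are flat and equal, $f$ is constant.

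Otherwise, the tails give both levels, and the sloped piece has width at least $2^{-K-B}$. On the grid of spacing $2^{-K-B-2}$, bisection finds the first point where $f\ne f(-T)$. This point and its successor lie on the sloped piece and determine the line.

For the second claim, write a nonzero slope as $A2^{-B}$, where $A$ is an integer with $|A|\le2^{2B}$. The corresponding breakpoints are integer multiples of $2^{B-K}/A$. Distinct breakpoints of the two ramps are therefore at least $2^{-K-3B}$ apart. They divide the line into at most five closed pieces, and $f-f'$ is a nonzero affine function on one of them. That piece contains two multiples of $2^{-K-3B-1}$ of absolute value at most $T+1$. At most one of these is a root. ∎

We now prove the proposition. Call an extension $e'$ of the input experiment *live* if it leaves $w$ free and $C(e')\ne C(e'[w\gets z])$. The procedure maintains a live experiment, again denoted by $e$. Let $e^0=e$ and $e^1=e[w\gets z]$, and let $L\ge0$ bound the lengths of their clamps.

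**The procedure.** For each free $u\ne w$, each free $v\notin\{u,w\}$, and $i,c\in\{0,1\}$, consider
$$f_i(y)=C(e^i[u\gets y]),\qquad f_{i,c}(y)=C(e^i[v\gets c][u\gets y]).$$
Fit these functions as if they were ramps, using Lemma A.1 with $K=L+2B$. From the fits, form the following candidates. The first needs no choice of $v$.

1. $e[u\gets y]$, where $f_0(y)\ne f_1(y)$.
2. $e[v\gets0][u\gets y]$, where $f_{0,0}(y)\ne f_{1,0}(y)$.
3. $e[v\gets d/d']$, where $f_0(\cdot)=f_{0,0}(\cdot+d)$ and $f_{0,1}(\cdot)=f_{0,0}(\cdot+d')$.

The points $y$ are supplied by Lemma A.1. Discard a candidate if it is undefined, or if its new values are not dyadic of length at most $L+5B+2$. Test each remaining candidate with two queries. If one is live, replace $e$ by it, update $L$, and repeat. Otherwise stop.

Each round clamps a new wire and increases $L$ by at most $5B+2$. There are at most $n$ rounds, so the running time is polynomial.

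**Claim.** If $e$ isolates $w$, then $R(y)=C(e[w\gets y])$ is a ramp when the procedure stops.

Since $e$ is live, $o$ is free. Start at $o$ and move to the unique free parent of the current wire for as long as there is exactly one. Here $w$ counts as free, and it has no free parent. Let $p$ be the wire where this walk ends. All other parents of the previously visited wires are clamped, so the output is a ramp of the value of $p$. If $p=w$, the claim holds.

Suppose that $p\ne w$. If $p$ had no free parent, it would have the same value in the runs of $e^0$ and $e^1$, contradicting liveness. Thus it has at least two. Order the free wires topologically with $w$ first. Let $u$ be the last free parent of $p$, and let $v$ be the second last. Then $u\ne w$, and neither $u$ nor $v$ lies on the walk.

Let $\theta,\theta'\ne0$ be the weights of $u,v$ in $\ell_p$. In the run of $e^i$, let $v_i$ be the value of $v$, and let $\gamma_i$ be the contribution to $\ell_p$ of its bias and its other parents. By locality, clamping $u$ does not change $v_i$, and clamping $u$ or $v$ does not change $\gamma_i$. Hence there is one ramp $S$ such that
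$$f_i(y)=S(\theta y+\theta'v_i+\gamma_i),\qquad f_{i,c}(y)=S(\theta y+\theta'c+\gamma_i),$$
where the second identity applies when $v\ne w$. Liveness implies that $S$ is nonconstant. Being monotone, it differs from each of its nontrivial translates.

The slope of each displayed ramp is a product of at most $n$ weights. Its intercept and levels arise by applying at most $n$ gates, or their affine parts, to numbers of length at most $L+B$. Thus Lemma A.1 applies, and the fits for these wires are correct. There are three cases.

- **$\gamma_0\ne\gamma_1$.** Then $p$ has a third free parent, so $v\ne w$. We have $f_{0,0}\ne f_{1,0}$, and candidate 2 is live.
- **$\gamma_0=\gamma_1$ and $v_0\ne v_1$.** Then $f_0\ne f_1$, and candidate 1 is live.
- **$\gamma_0=\gamma_1$ and $v_0=v_1$.** Liveness forces the two values of $w$ to differ, so $v\ne w$. We have $d=\theta'v_0/\theta$ and $d'=\theta'/\theta$. Candidate 3 clamps $v$ to its value in both runs, so it is live by consistency.

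In each case the candidate meets the length bound. The procedure would therefore not have stopped, which proves the claim.

Finally, fit $R$, whose parameters obey the same bounds. By consistency, $R(z^*)=C(e)\ne R(z)$. The sign of $C(e)-R(z)$ and the direction of $R$ determine the sign of $z^*-z$. ∎

### A.2 Proofs for Lemma 3.3 and Proposition 3.4

**Proof for Lemma 3.3.** Put $Z=\{z_1,z_2,z_3\}$ and $e_z=e[w\gets z]$, and abbreviate $\bar e=e_{z_1}$. In this proof, $e$ is *live* if it leaves $w$ free and $C(e_z)$ is not constant on $Z$. The initial experiment is live.

Suppose that $e$ is live and $C(e_{z_1})=C(e_{z_3})$. We show how to find a strict live extension with $O(n^2s^2)$ queries. This can happen fewer than $n$ times, so the lemma follows.

Let $U$ be the set of free wires other than $w$. Our assumptions imply that $C(e_{z_2})\ne C(\bar e)$ and $o\in U$.

**Step 1: small extensions.** Try every assignment to one or two wires of $U$, and return any live extension. If there is none, then
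$$C(e_z\cup\kappa)\text{ is independent of }z\in Z\quad\text{whenever }\kappa\text{ assigns one or two wires of }U.\tag{2}$$

**Step 2: recovering the order.** Fix a topological order $\prec$. We may put $w$ first, since it is clamped in every query of this proof. We claim that distinct $u,v\in U$ satisfy $u\prec v$ if and only if there is a value $y$ with
$$C(\bar e[u\gets y])\ne C(\bar e)\quad\text{and}\quad C(\bar e[u\gets y][v\gets y'])=C(\bar e[v\gets y'])\ \text{ for all }y'.\tag{3}$$

(⇒) Let $y$ be the value of $u$ in the run of $e_{z_2}$. By (2) and consistency, $C(\bar e[u\gets y])=C(e_{z_2})\ne C(\bar e)$. Moreover,
$$C(\bar e[u\gets y][v\gets y'])=C(e_{z_2}[u\gets y][v\gets y'])=C(e_{z_2}[v\gets y'])=C(\bar e[v\gets y']).$$
The outer equalities use (2). The middle one uses locality and consistency.

(⇐) Suppose that (3) holds but $v\prec u$. Take $y'$ to be the value of $v$ in the run of $\bar e$. By locality and consistency, the equality in (3) becomes $C(\bar e[u\gets y])=C(\bar e)$. This contradicts the inequality in (3).

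The answers from Step 1 therefore determine the order $u_1\prec\dots\prec u_r$ of $U$. We have $u_r=o$, since clamping a wire after $o$ would preserve liveness. Put $u_0=w$.

**Step 3: a backward pass.** For a partial assignment $\kappa$ of $\{u_{j+1},\dots,u_r\}$, define
$$\Phi_j(y,\kappa)=C(\bar e[u_j\gets y]\cup\kappa).$$
Call $\kappa$ a *witness* for $(j,y)$ if $\kappa\ne\emptyset$ and $\Phi_j(y,\kappa)\ne C(\bar e\cup\kappa)$. Two queries test this condition.

Set $\kappa_{r,y}=\emptyset$ for all $y$. For $j=r,\dots,1$ and each $y$, let $\kappa_{j-1,y}$ be a witness for $(j-1,y)$ among
$$\kappa_{j,y'}\quad\text{and}\quad\kappa_{j,y'}[u_j\gets y'],\qquad y'\in\Sigma.$$
If there is none, set $\kappa_{j-1,y}=\emptyset$. The pass makes $O(ns^2)$ queries. If $\kappa_{0,z}\ne\emptyset$ for some $z\in Z$, then $e\cup\kappa_{0,z}$ is a strict live extension. It remains to show that this must occur.

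Let $h_j(y)$ be the gate of $u_j$ evaluated with $u_{j-1}=y$ and with every other wire at its value in the run of $\bar e$. Each $h_j$ is monotone.

Suppose that $\kappa_{j-1,y}=\emptyset$. Put $y'=h_j(y)$ and $\kappa=\kappa_{j,y'}$. By locality, $u_j$ takes the value $y'$ in the run defining $\Phi_{j-1}(y,\kappa)$. Hence
$$\Phi_{j-1}(y,\kappa)=\Phi_{j-1}(y,\kappa[u_j\gets y'])=C(\bar e\cup\kappa[u_j\gets y'])=\Phi_j(y',\kappa).\tag{4}$$
The first equality is consistency. The second holds because $\kappa[u_j\gets y']$ is nonempty and was tested but is not a witness for $(j-1,y)$.

If $\kappa$ were nonempty, it would be a witness for $(j,y')$. By (4) it would then be a witness for $(j-1,y)$, a contradiction. We conclude that
$$\kappa_{j,h_j(y)}=\emptyset\qquad\text{and}\qquad\Phi_{j-1}(y,\emptyset)=\Phi_j(h_j(y),\emptyset).$$

Since $\Phi_r(y,\emptyset)=y$, induction shows that $\kappa_{0,z}=\emptyset$ implies $C(e_z)=h_r\circ\dots\circ h_1(z)$. If this held for all $z\in Z$, then $C(e_z)$ would be monotone on $Z$. This contradicts $C(e_{z_1})=C(e_{z_3})\ne C(e_{z_2})$. ∎

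**Proof for Proposition 3.4.** Start with $Y=\{z:C(e[w\gets z])=C(e)\}$. If $Y$ is ever empty, report failure. Otherwise let $z_1=\min Y$ and $z_3=\max Y$. If clamping $w$ to any value in $[z_1,z_3]$ preserves the output, return this interval.

If not, some $z_2$ strictly between them changes the output. Lemma 3.3 gives an extension $e'$ that separates $z_1$ from $z_3$. Query $C(e')$, delete from $Y$ each $z\in\{z_1,z_3\}$ with $C(e'[w\gets z])\ne C(e')$, and repeat. Each iteration deletes at least one value, so there are at most $s$ iterations.

If $e$ isolates $w$, then $w$ takes the value $z^*$ in every such extension. By consistency, $z^*$ belongs to $Y$ initially and is never deleted. ∎

### A.3 Proof for Theorem 4.2

**Part 1.** We replace the gates one at a time and train each on the distribution produced by the earlier replacements. This resembles forward training in imitation learning [Ross and Bagnell, 2010], except that we must also find the order and the labels.

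Maintain a set $P$ of replaced wires and a map $\pi$ that extends each experiment to one clamping all of $P$. Initially, $P$ is empty and $\pi$ is the identity. Let $D_P$ be the image of $D$ under $\pi$. For $e$ in its support, let $x(e)$ agree with $e$ on $P$ and be zero elsewhere.

For $w\notin P$ and $h:\Sigma^n\to\Sigma$, let $T_{w,h}(e)=e[w\gets h(x(e))]$ if $w$ is free, and $T_{w,h}(e)=e$ otherwise. Define
$$\mathrm{loss}(w,h)=\Pr_{e\sim D_P}[C(T_{w,h}(e))\ne C(e)].$$
Put $\eta=\varepsilon/(3ns)$ and $\delta'=\delta/(n(2s+n))$. Let $m$ be the sample size of the level-set learner for parameters $\eta,\delta'$. Perform $n$ rounds of the following steps.

1. For each $w\notin P$ and $1\le t<s$, draw $\lceil(2m+8\ln(1/\delta'))/\eta\rceil$ experiments from $D_P$. Run Read on those that leave $w$ free. A returned interval $[z^-,z^+]$ gives the example $(x(e),1)$ if $t\le z^-$, and $(x(e),0)$ if $t>z^+$. In all other cases there is no example.
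2. If there are at least $m$ examples, run the level-set learner on the first $m$ to obtain $h_{w,t}$. Otherwise set $h_{w,t}=0$. Put $h_w=\sum_t h_{w,t}$. All calls to the learner and its hypotheses are stopped at their polynomial time bounds, with default answer $0$.
3. Estimate each $\mathrm{loss}(w,h_w)$ on fresh samples, to within $\varepsilon/(3n)$ with failure probability $\delta'$. Choose the $w$ with the smallest estimate. Replace $\pi$ by $T_{w,h_w}\circ\pi$ and add $w$ to $P$.

Fix a round and condition on the earlier ones. By acyclicity, some $w\notin P$ has all its parents in $P$, regardless of how $P$ was chosen. Every experiment in the support of $D_P$ that leaves this $w$ free isolates it. Its examples for each $t$ are therefore independent, identically distributed, and correctly labeled by $[g_w\ge t]$.

Let $q_t$ be the probability that an experiment gives an example for $t$. We claim that, except with probability $2\delta'$ over training, a fresh experiment gives an example misclassified by $h_{w,t}$ with probability at most $\eta$. This is immediate if $q_t\le\eta$. Otherwise, a Chernoff bound gives $m$ examples except with probability $\delta'$, and the learner's guarantee applies.

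Suppose that a fresh experiment leaves $w$ free and gives no misclassified example for any $t$. Then $z^-\le h_w(x(e))\le z^+$, so the replacement preserves the output by Proposition 3.4. Thus $\mathrm{loss}(w,h_w)\le s\eta=\varepsilon/(3n)$. The wire chosen in Step 3 then has loss at most $\varepsilon/n$, even if some of its parents lie outside $P$.

By a union bound, this holds in every round with probability at least $1-\delta$. At the end, $\pi(e)$ clamps every wire. Define $H(e)$ to be the value it assigns to $o$, so that $H(e)=C(\pi(e))$. If $H(e)\ne C(e)$, then one of the $n$ replacements changed the output. This has probability at most $\varepsilon$. All steps take polynomial time, and evaluating $\pi$ uses no queries.

**Part 2.** We combine the signature method of Angluin and Kharitonov [1995] with a chain of clause gates, in the style of the hardness constructions of Angluin et al. [2009a].

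The assumed one-way functions give a stateless signature scheme with deterministic signing and verification. Any polynomial-size circuit with access to signatures of chosen messages has negligible probability of producing a valid signature on a new message [Rompel, 1990; Goldreich, 2004].

We wish to learn $[g(x)\ge t]$ under a distribution on $\Sigma^n$. Generate keys with security parameter $\lambda=\max(\lambda_0,n,s,\lceil1/\varepsilon\rceil)$, for a constant $\lambda_0$ chosen below. Encode $x$ by the message bits $[x_i\ge\tau]$, for $1\le i\le n$ and $1\le\tau<s$.

*The network.* Take wires $x_1,\dots,x_n$. Add one auxiliary wire for each message bit, each signature bit, and each gate of a fan-in-two verification circuit. All these wires have the constant gate $0$. An auxiliary wire is read as true if its value is at least $1$.

There are polynomially many clauses $K_1,\dots,K_q$ that hold exactly when the message bits encode $x$, the verification gates are evaluated correctly, and verification accepts. Each clause has at most three literals, which are threshold conditions on distinct wires. Add wires
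$$w=g(x),\qquad y_0=[w\ge t],\qquad y_j=[y_{j-1}\ge1]\wedge K_j\quad(1\le j\le q),$$
with output $y_q$. By richness, this is a network over $\mathcal G$ of size $\mathrm{poly}(\lambda)$.

Let $E(x)$ clamp $x$ and the auxiliary wires according to the signature of $x$ and its verification. Then $C(E(x))=[g(x)\ge t]$.

*The simulation.* Draw in advance as many labeled examples as the network learner could request. Run it with parameters $\varepsilon$ and $1/6$, supplying the examples $(E(x),[g(x)\ge t])$. Any query determines the values of $x$ and of all auxiliary wires. Answer it as follows.

- If $w$ is clamped, all the required gates are known.
- If some $K_j$ is false, then $y_j$ is either clamped or zero. The output does not depend on $w$ and can be computed.
- If $x$ occurs in the sample, its label is the value of the gate of $y_0$. This is the only child of $w$, so the output can be computed.
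- Otherwise, abort. The query contains a valid signature on a message outside the sample.

For any fixed labeled sample, the simulation is a chosen-message attack of size $\mathrm{poly}(\lambda)$. Taking the worst sample and parameters for each $\lambda$ shows that the abort probability is uniformly negligible. Choose $\lambda_0$ so that it is at most $1/6$.

Until it aborts, the simulation is identical to a real execution. With probability at least $2/3$, it therefore returns an $H$ such that $x\mapsto H(E(x))$ has error at most $\varepsilon$. This hypothesis is computable in polynomial time using the signing key. Repeating with accuracy $\varepsilon/2$ and validating raises the success probability to $1-\delta$. ∎

### A.4 Proof for Proposition 4.4

We use the following assumption, as in Daniely and Vardi [2021]. For every constant $c>1$, there are a constant $k$ and a predicate $Q:\{0,1\}^k\to\{0,1\}$ with this property. Draw a uniform secret $\xi\in\{0,1\}^N$ and $N^c$ independent uniform $k$-tuples of distinct indices. Given the tuples, no polynomial-time algorithm distinguishes their labels $Q(\xi_{i_1},\dots,\xi_{i_k})$ from independent uniform bits with advantage greater than $1/3$.

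A level set of $\mathcal F$ is either a halfspace or a function of at most four coordinates. For the latter, try every quadruple and fit a table. There are at most $n^42^{s^4}$ such hypotheses, so polynomially many examples suffice. Hence $\mathcal F$ has learnable level sets.

Suppose that networks over $\mathcal F$ are PAC learnable with queries. The proof of Theorem 4.2(2) is unchanged if $y_0=[w\ge t]$ is replaced by $y_0=\phi(w)$, for any given table $\phi:\Sigma\to\{0,1\}$. It learns $\phi\circ g$ for every quantized neuron $g$. With $\varepsilon=\delta=1/20$, it uses at most $(ns)^{c_0}$ examples, for a constant $c_0\ge1$ independent of $\phi$.

Take $k$ and $Q$ for $c=c_0+1$. Set $s=2^k$ and $n=kN$, and encode each tuple by $k$ one-hot blocks $x_{j,i}$. The neuron
$$g(x)=\min\Big(s-1,\ \sum_{j=1}^k2^{j-1}\sum_{i=1}^N\xi_i x_{j,i}\Big)$$
has binary digits $\xi_{i_1},\dots,\xi_{i_k}$ on this encoding. Let $\phi$ apply $Q$ to these digits.

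For large $N$, we have $(ns)^{c_0}<N^c$. We can therefore train on some of the tuples and predict the label of an unused one. The prediction is correct with probability at least $9/10$ for generated labels, and at most $1/2$ for uniform labels. This contradicts the assumption. ∎

### A.5 Proof for Theorem 5.2

**The online learners.** Halfspaces on $\{0,\dots,N-1\}^d$ can be learned online with a mistake bound and time per step polynomial in $d$ and $\log N$ [Maass and Turán, 1994]. After rescaling, this applies to our grids.

For a quantized neuron, (1) is a halfspace in $x$ for each $t$, so we use one learner per $t$. For a ReLU or affine gate, we use two learners. On $t>0$, the concept is $[\ell_v(x)-t\ge0]$. On $t\le0$, it is either this halfspace or the constant $1$.

In both settings, we obtain a polynomial mistake bound $M$ valid for all ranks below $n$. We stop every call at its time bound, with default prediction $0$. This matters only for learners that have received incorrect labels.

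**Phase I succeeds.** We have $C(e_0)=C(e)\ne H(e)=C(e_n)$, so a suitable $i$ exists. Its wire $w$ is free in $e_{i-1}$, and $e_i=e_{i-1}[w\gets t]$.

**Ranks never exceed depths.** Suppose otherwise, and consider the first promotion that makes $\rho(w)>\mathrm{depth}(w)$. Throughout the period in which $\rho(w)=\mathrm{depth}(w)$, each parent $u$ of $w$ satisfied
$$\rho(u)\le\mathrm{depth}(u)<\rho(w).$$
Whenever $w$ was blamed in this period, $e_{i-1}$ therefore isolated it. Its value was $z^*=g_w(x^w)$, which lies in $\Sigma_{\rho(w)}$ by the choice of grids. Compare was then correct, by Proposition 3.2 or 3.4.

If $z^*>t$, then $t^+$ is in the grid and its correct label is $1$, whereas the learner predicted $0$. If $z^*<t$, then $t$ is not the smallest grid point and its correct label is $0$, whereas the learner predicted $1$. Thus every blame in this period supplied a correctly labeled mistake to a learner that was started afresh at the beginning of the period. There can be at most $M$ of these, which contradicts the promotion.

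**Termination.** Each wire occupies at most $n$ ranks and is blamed at most $M+1$ times at each. There are at most $n^2(M+1)$ counterexamples. In the ReLU case, all values passed to Compare have length at most $L+nb'$. Each iteration and each evaluation of $H$ therefore takes polynomial time.

**PAC learning.** We apply the conversion of Angluin [1988]. Test each hypothesis on $\lceil\varepsilon^{-1}\ln((n^2(M+1)+1)/\delta)\rceil$ fresh examples. Use a misclassified example as a counterexample, and stop if there is none. By a union bound, the probability of accepting a hypothesis with error above $\varepsilon$ is at most $\delta$. ∎

## Appendix B. An Example of the Comparison Process

Consider the network from the introduction, with prediction $z=0$. The walk in Appendix A.1 ends at the output, which has two free parents. Take $u=u_2$ and $v=u_1$, so that $\gamma_0=\gamma_1=0$.

If $z^*=1$, then $v$ differs between the two runs, and candidate 1 clamps $u_2$. The response becomes $\max(0,w)$ plus a constant. It is nondecreasing and the free run has the larger output, so $z^*>0$.

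If $z^*=-1$, then $v$ is zero in both runs, and candidate 3 clamps $u_1$ to zero. The response becomes $\max(0,-w)$. It is nonincreasing and the free run has the larger output, so $z^*<0$.

## Appendix C. Further Discussion, Limitations, and Future Work

**Dependence on the alphabet:** The factor $\mathrm{poly}(s)$ in Corollary 4.3 cannot be replaced by $\mathrm{poly}(\log s)$. For even $s$, consider one input followed by the activation $\psi(2i)=2i+\xi_i$, $\psi(2i+1)=2i+1$, with independent uniform bits $\xi_i$. Each example or query reveals at most one bit. Small constant error under the uniform distribution on even inputs therefore requires $\Omega(s)$ examples and queries in total.

**Limitations:** Our networks are deterministic, and queries return exact outputs. The ReLU algorithm may clamp a hidden unit to a negative or very large value, although every value has polynomially many bits. The hypothesis reproduces the behavior of the target. It need not recover the original weights or use gates from the original family.

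**Future work:** It remains open whether similar guarantees hold for real-valued networks with noisy outputs, with running time polynomial in a Lipschitz constant. Another direction is to allow hidden units that cannot be clamped, which act as latent confounders when they are random.
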